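\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Dt}{{\delta t}}
\newcommand{\rme}{\mathrm{e}}

\title{A Single Lyapunov Function for Adaptive Friction and Cubic Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimizers iKFAD and CD supplement the constant friction of momentum gradient descent with a friction driven by the kinetic energy of each coordinate. Karoni, Rajpal, Leimkuhler and Stoltz proved that both converge exponentially, in continuous and in discrete time, using four separate Lyapunov computations. We obtain all four theorems from one short computation. The classical Lyapunov function for constant friction, multiplied by an exponential of the energy, decays at a fixed rate on the whole phase space. This needs no a priori bound on the trajectory and no tuning of small parameters, and the discrete results follow from Taylor's formula. The argument also gives an explicit rate that is independent of the initial condition, and removes convexity and the global Hessian bound from the discrete theorems.
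\end{abstract}

\section{Introduction}
\label{sec:introduction}

Momentum methods for minimizing a loss $f:\R^d\to\R$ are discretizations of a damped mechanical system \cite{polyak}. Friction drains the energy of this system and so decides how quickly it settles at a minimum. Karoni, Rajpal, Leimkuhler and Stoltz \cite{krls} proposed to let the friction respond to the motion of each coordinate. Their methods iKFAD and CD both have the form
\begin{subequations}\label{eq:general}
\begin{align}
\dot x &= p,\\
\dot p &= -\nabla f(x)-\gamma p-g\star p,
\end{align}
\end{subequations}
where $\gamma>0$ is fixed, $g\in\R^d$ is a state-dependent friction and $\star$ is the componentwise product. The main theoretical result of \cite{krls}, stated there as Theorems 1--4, is the exponential convergence of the two flows and of a discretization of each.

The difficulty is that $g$ is unbounded, and a large friction slows the descent. The proofs in \cite{krls} therefore confine the trajectory to a ball, and then perturb the energy by a cross term whose size is tuned to the radius of that ball. For each discrete scheme, every term of the Lyapunov function is expanded along one step and the tuning is done again.

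We use a different observation: \emph{the friction can be large only while energy is being lost quickly}. Indeed, $\|g\|^2$ is at most a constant times the rate of energy dissipation. An integrating factor depending only on the energy therefore absorbs the effect of $g$, however large $g$ is. The resulting Lyapunov inequality holds at every point of phase space, so it can be reused for the discrete schemes. The complete proof, in Appendix~\ref{app:proofs}, relies only on calculus and on the existence and continuation theorem for ordinary differential equations.

\section{Methodology}
\label{sec:methodology}

We write $[p]^k$ for the componentwise power and $\|\cdot\|$ for the Euclidean norm. \emph{Individual Kinetic Friction Adaptive Descent (iKFAD)} is the system \eqref{eq:general} with
\begin{equation}\label{eq:ikfad}
g=\xi,\qquad \dot\xi=\frac{[p]^2}{\rho}-\alpha\xi,\qquad \alpha,\rho>0,
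\end{equation}
and \emph{cubically damped momentum descent (CD)} is the system \eqref{eq:general} with
\begin{equation}\label{eq:cd}
g=c[p]^2,\qquad c>0.
\end{equation}
Two conventions let us treat them together. For iKFAD we set $c=1/(\alpha\rho)$, the correspondence between the methods noted in \cite{krls}. For CD we omit all terms containing $\xi$.

Let $x^*$ be the minimizer of $f$, and define
\begin{subequations}\label{eq:functions}
\begin{align}
H &= f(x)-f(x^*)+\frac12\|p\|^2+\frac{\rho}{2}\|\xi\|^2,\\
V &= H+\frac{\gamma}{2}(x-x^*)\cdot p+\frac{\gamma^2}{4}\|x-x^*\|^2,\\
\cW &= V\,\rme^{2cH/\gamma}.
\end{align}
\end{subequations}
Here $H$ is the energy and $V$ is the usual Lyapunov function for constant friction. We will see that, for both methods,
\[
\dot H=-\gamma\|p\|^2-\frac{\|g\|^2}{c},
\qquad
\dot V\le-\kappa V+\frac{2}{\gamma}\|g\|^2\,V,
\]
with an explicit $\kappa>0$. The weight in $\cW$ makes the two terms in $\|g\|^2$ cancel, which leaves $\dot\cW\le-\kappa\cW$.

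\section{Related Work}
\label{sec:related}

The closest work is \cite{krls}, whose proofs adapt those given for a scalar adaptive friction in \cite{fad}; see also the thesis \cite{thesis}. The energy $H$ and its dissipation identity come from these papers. The rates obtained in \cite{fad,krls} depend on the initial condition, which the authors of \cite{fad} identify, after their Theorem 3.4, as a limitation of the method of proof. Rajpal and Leimkuhler \cite{lowrank} study a rank-one variant of iKFAD in continuous time, and prove exponential convergence for $\gamma>0$ and algebraic rates for $\gamma=0$. The continuous statements could also be approached by combining LaSalle's principle with linearization at the equilibrium \cite{khalil}. That route uses more theory, and it does not produce the explicit global Lyapunov function that we use for the schemes.

Our tools are classical. Apart from its $\xi$ term, $V$ is the function used for Langevin dynamics by Mattingly, Stuart and Higham \cite{msh}. The exponential weight is the Gr\"onwall--Bellman integrating factor for an integrable perturbation \cite{bellman}, written as a function of the state. Nonlinear combinations of an energy with an auxiliary function are a standard source of strict Lyapunov functions \cite{malisoff,marx}, and expressions resembling $\log\cW=\log V+2cH/\gamma$ occur in adaptive control \cite{praly}. Passing from a flow to its Euler scheme through a smooth Lyapunov function is also standard; see \cite[Theorem 2]{varagnolo} for a version with global bounds. Our contribution is the function $\cW$ for these dynamics, together with a one-sided comparison that handles the nonsmooth friction update of iKFAD.

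\section{Theoretical Results}
\label{sec:theory}

The theorems below are numbered as in \cite{krls}, and each implies its counterpart there. Throughout, $\gamma,\alpha,\rho,c>0$, and we use only the hypothesis that \cite{krls} imposes in continuous time.

\begin{assumption}\label{ass:f}
The function $f\in C^2(\R^d)$ has a global minimizer $x^*$, and there are $a,b>0$ such that
\[
a\big[f(x)-f(x^*)\big]+b\|x-x^*\|^2\le(x-x^*)\cdot\nabla f(x)\qquad\text{for all }x\in\R^d.
\]
\end{assumption}

The discrete theorems of \cite{krls} concern strongly convex functions with $0<m\le\nabla^2f\le M$. These satisfy Assumption~\ref{ass:f} with $a=1$ and $b=m/2$, because
$f(x^*)\ge f(x)+\nabla f(x)\cdot(x^*-x)+\frac m2\|x-x^*\|^2$.
Our rate is
\begin{equation}\label{eq:kappa}
\kappa=\min\left\{\frac{a\gamma}{2},\frac{\gamma}{3},\frac{b}{\gamma},2\alpha\right\},
\end{equation}
where the entry $2\alpha$ is omitted for CD.

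\subsection{iKFAD Convergence Analysis}

\begin{theorem}\label{thm:ikfad_cont}
Under Assumption~\ref{ass:f}, the solution of \eqref{eq:general}, \eqref{eq:ikfad} starting from any $(x_0,p_0,\xi_0)\in\R^d\times\R^d\times\R_+^d$ exists for all $t\ge0$ and satisfies
\[
f(x(t))-f(x^*)+\|p(t)\|^2+\|\xi(t)\|^2\le C\rme^{-\kappa t},
\]
with $C$ depending on the initial condition. In particular,
\[
f(x(t))-f(x^*)+\|p(t)\|+\|\xi(t)\|\le\big(C+2\sqrt C\big)\rme^{-\kappa t/2}.
\]
\end{theorem}

\begin{proof}
The argument is in Appendix~\ref{app:continuous}.
\end{proof}

The splitting scheme analyzed in \cite{krls} is the following, with exponentials and square roots taken componentwise:
\begin{subequations}\label{eq:ikfad_discrete}
\begin{align}
p_{n+1}&=\rme^{-\gamma\Dt}\,\rme^{-\xi_n\Dt}\star p_n-\Dt\,\nabla f(x_n),\\
x_{n+1}&=x_n+\Dt\,p_{n+1},\\
\xi_{n+1}&=\rme^{-\alpha\Dt}\left([\xi_n]^2+\frac{(1-\rme^{-2\xi_n\Dt})\star[p_n]^2}{\rho}\right)^{1/2}.\label{eq:xi_update}
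\end{align}
\end{subequations}

\begin{theorem}\label{thm:ikfad_disc}
Let Assumption~\ref{ass:f} hold, and fix $L>0$ and $\kappa'\in(0,\kappa)$. There are $\Dt^*>0$ and $C>0$ such that, whenever $\xi_0\in\R_+^d$, $\|x_0\|+\|p_0\|+\|\xi_0\|\le L$ and $0<\Dt<\Dt^*$, the iterates \eqref{eq:ikfad_discrete} satisfy
\[
f(x_n)-f(x^*)+\|p_n\|^2+\|\xi_n\|^2\le C\rme^{-\kappa' n\Dt}\qquad\text{for all }n\ge0.
\]
\end{theorem}

\begin{proof}
The argument is in Appendix~\ref{app:discrete}.
\end{proof}

\subsection{CD Convergence Analysis}

\begin{theorem}\label{thm:cd_cont}
Under Assumption~\ref{ass:f}, the solution of \eqref{eq:general}, \eqref{eq:cd} starting from any $(x_0,p_0)\in\R^d\times\R^d$ exists for all $t\ge0$ and satisfies
\[
f(x(t))-f(x^*)+\|p(t)\|^2\le C\rme^{-\kappa t},
\]
with $C$ depending on the initial condition.
\end{theorem}

\begin{proof}
This is proved together with Theorem~\ref{thm:ikfad_cont} in Appendix~\ref{app:continuous}.
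\end{proof}

For CD, the scheme analyzed in \cite{krls} is the explicit Euler method
\begin{subequations}\label{eq:cd_discrete}
\begin{align}
p_{n+1}&=(1-\gamma\Dt)p_n-c\,\Dt\,[p_n]^3-\Dt\,\nabla f(x_n),\\
x_{n+1}&=x_n+\Dt\,p_n.
\end{align}
\end{subequations}

\begin{theorem}\label{thm:cd_disc}
Let Assumption~\ref{ass:f} hold, and fix $L>0$ and $\kappa'\in(0,\kappa)$. There are $\Dt^*>0$ and $C>0$ such that, whenever $\|x_0\|+\|p_0\|\le L$ and $0<\Dt<\Dt^*$, the iterates \eqref{eq:cd_discrete} satisfy
\[
f(x_n)-f(x^*)+\|p_n\|^2\le C\rme^{-\kappa' n\Dt}\qquad\text{for all }n\ge0.
\]
\end{theorem}

\begin{proof}
This is proved together with Theorem~\ref{thm:ikfad_disc} in Appendix~\ref{app:discrete}.
\end{proof}

\section{Conclusion}

The four convergence theorems for iKFAD and CD follow from the single inequality $\dot\cW\le-\kappa\cW$. The two methods enter its proof only through an energy identity that they share. The rate $\kappa$ does not depend on the initial condition, on $\rho$ (for iKFAD) or on $c$ (for CD), and the discrete schemes achieve any smaller rate once the step size is small enough.

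\paragraph{Limitations and Future Work.}
We have not optimized $\kappa$. Our prefactor $C$ grows exponentially with the initial energy, and the threshold $\Dt^*$ is not meant as a practical learning rate. Like the four theorems of \cite{krls}, our results require $\gamma>0$ and exact gradients. We do not treat the stochastic-gradient variant of \eqref{eq:cd_discrete} sketched in an appendix of \cite{krls}. Decay to zero needs an additional hypothesis there, since gradient noise of conditional variance $\sigma^2$ forces $\mathbb{E}\|p_{n+1}\|^2\ge\sigma^2\Dt^2$.

\appendix

\section{iKFAD and CD Convergence Analysis}
\label{app:proofs}

Assumption~\ref{ass:f} is in force throughout. After a translation we may take $x^*=0$ and $f(0)=0$, so that $f\ge0$ and $\nabla f(0)=0$. We write either system as $\dot z=F(z)$, with $z=(x,p,\xi)\in\R^{3d}$ for iKFAD and $z=(x,p)\in\R^{2d}$ for CD. The field $F$ is $C^1$ with $F(0)=0$, and the function $\cW$ of \eqref{eq:functions} is $C^2$ with $\cW(0)=0$.

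\subsection{Dynamical Properties of iKFAD and CD}

Completing the square gives $V=f(x)+\frac14\|p\|^2+\frac14\|p+\gamma x\|^2+\frac\rho2\|\xi\|^2$. Applying $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ to $\gamma x=(p+\gamma x)-p$ and to $p+\gamma x$, we obtain
\begin{equation}\label{eq:V_bounds}
\frac{\gamma^2}{8}\|x\|^2\le V\le f(x)+\frac34\|p\|^2+\frac{\gamma^2}{2}\|x\|^2+\frac\rho2\|\xi\|^2.
\end{equation}
Thus each of $f(x)$, $\|x\|^2$, $\|p\|^2$ and $\|\xi\|^2$ is at most a constant times $V$. Since $H\ge0$, we have $V\le\cW$, and so there is a constant $K_0$ such that
\begin{equation}\label{eq:coercive}
f(x)+\|z\|^2\le K_0\,\cW(z)\qquad\text{for all }z.
\end{equation}

\begin{lemma}\label{lem:decay}
For both methods, $\nabla\cW(z)\cdot F(z)\le-\kappa\,\cW(z)$ for all $z$.
\end{lemma}

\begin{proof}
Dots denote derivatives along $F$. We have $\dot H=-\gamma\|p\|^2-g\cdot[p]^2+\rho\,\xi\cdot\dot\xi$. The terms after the first add up to $-\alpha\rho\|\xi\|^2$ for iKFAD and to $-c\sum_ip_i^4$ for CD. In both cases,
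\begin{equation}\label{eq:energy}
\dot H=-\gamma\|p\|^2-\frac{\|g\|^2}{c}.
\end{equation}
By \eqref{eq:general}, the derivative of $x\cdot p+\frac\gamma2\|x\|^2$ is $\|p\|^2-x\cdot\nabla f(x)-x\cdot(g\star p)$. Hence
\[
\dot V=-\frac\gamma2\,x\cdot\nabla f(x)-\frac\gamma2\|p\|^2-\frac{\|g\|^2}{c}-\frac\gamma2\,x\cdot(g\star p).
\]
Now $\|x\|^2\le8V/\gamma^2$ by \eqref{eq:V_bounds} and $\|g\|^2\le-c\dot H$ by \eqref{eq:energy}, so the last term is at most
\[
\frac\gamma2\|x\|\,\|g\|\,\|p\|
\le\frac\gamma4\|p\|^2+\frac\gamma4\|x\|^2\|g\|^2
\le\frac\gamma4\|p\|^2-\frac{2c}{\gamma}V\dot H.
\]
Together with Assumption~\ref{ass:f}, this yields
\[
\dot V+\frac{2c}{\gamma}V\dot H
\le-\left(\frac{a\gamma}{2}f(x)+\frac\gamma4\|p\|^2+\frac{b\gamma}{2}\|x\|^2+\frac{\|g\|^2}{c}\right)
\le-\kappa V.
\]
The second inequality is a term-by-term comparison with the upper bound in \eqref{eq:V_bounds}, using \eqref{eq:kappa}. The term $\|g\|^2/c$ equals $\alpha\rho\|\xi\|^2$ for iKFAD and is discarded for CD. Multiplying by $\rme^{2cH/\gamma}$ gives the claim.
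\end{proof}

\subsection{Exponential Convergence of the Continuous Dynamics}
\label{app:continuous}

\begin{proof}[Proof of Theorems~\ref{thm:ikfad_cont} and~\ref{thm:cd_cont}]
Since $F$ is $C^1$, there is a unique maximal solution $z(t)$. By Lemma~\ref{lem:decay}, $\rme^{\kappa t}\cW(z(t))$ is nonincreasing, so \eqref{eq:coercive} gives
\[
f(x(t))+\|z(t)\|^2\le K_0\,\cW(z(0))\,\rme^{-\kappa t}
\]
for as long as the solution exists. In particular the solution stays bounded, and hence exists for all $t\ge0$.
\end{proof}

\subsection{Discrete Convergence Analysis}
\label{app:discrete}

Let $\cZ=\R^d\times\R^d\times\R_+^d$ for iKFAD and $\cZ=\R^d\times\R^d$ for CD. Denote by $z^+$ the result of one step of \eqref{eq:ikfad_discrete} or \eqref{eq:cd_discrete} from $z\in\cZ$; it is well defined and lies in $\cZ$. The constants implied by $O(\cdot)$ below are uniform over $\Dt\in(0,1]$ and over $z$ in any given bounded subset of $\cZ$. The functions $\nabla f$, $F$ and $\nabla\cW$ are $C^1$ and vanish at the origin, the last because the origin minimizes $\cW$. All three are therefore $O(\|z\|)$.

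The update \eqref{eq:xi_update} is not consistent with the flow at $\xi_i=0$: it returns $\xi_i^+=0$ even when $p_i\ne0$. An upper bound on $\xi^+$ is enough, however, because $\cW$ increases with $\|\xi\|$.

\begin{lemma}\label{lem:step}
For both schemes, $\cW(z^+)\le\cW(z+u)$ for some vector $u=\Dt\,F(z)+O(\Dt^2\|z\|)$.
\end{lemma}

\begin{proof}
For CD, $z^+=z+\Dt\,F(z)$ exactly. For iKFAD, the inequality $1-\rme^{-s}\le s$ gives
\[
0\le\xi_i^+\le\rme^{-\alpha\Dt}\left(\xi_i^2+2\xi_i\frac{\Dt\,p_i^2}{\rho}\right)^{1/2}
\le\rme^{-\alpha\Dt}\left(\xi_i+\frac{\Dt\,p_i^2}{\rho}\right)=:\hat\xi_i.
\]
Thus $\cW(z^+)\le\cW(x^+,p^+,\hat\xi)$, and we take $u=(x^+,p^+,\hat\xi)-z$. Expanding the exponentials to first order, we find
\begin{align*}
p^+-p&=\Dt\,\big(-\nabla f(x)-\gamma p-\xi\star p\big)+O(\Dt^2\|z\|),\\
x^+-x&=\Dt\,p^+=\Dt\,p+O(\Dt^2\|z\|),\\
\hat\xi-\xi&=\Dt\,\big([p]^2/\rho-\alpha\xi\big)+O(\Dt^2\|z\|).\qedhere
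\end{align*}
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ikfad_disc} and~\ref{thm:cd_disc}]
The initial conditions allowed by the bound $L$ form a compact set. Let $w$ be the maximum of $\cW$ on this set, and let $S=\{z\in\cZ:\cW(z)\le w\}$, which is bounded by \eqref{eq:coercive}.

For $z\in S$ and $\Dt\le1$, the vector $u$ of Lemma~\ref{lem:step} is $O(\Dt\|z\|)$. Both $z$ and $z+u$ therefore lie in a fixed ball, on which $\nabla^2\cW$ is bounded. Taylor's formula and $\nabla\cW(z)=O(\|z\|)$ give
\begin{align*}
\cW(z^+)\le\cW(z+u)&=\cW(z)+\nabla\cW(z)\cdot u+O(\|u\|^2)\\
&=\cW(z)+\Dt\,\nabla\cW(z)\cdot F(z)+O(\Dt^2\|z\|^2).
\end{align*}
By Lemma~\ref{lem:decay} and \eqref{eq:coercive}, there is thus $K>0$, independent of $z\in S$ and $\Dt\in(0,1]$, such that
\[
\cW(z^+)\le\big(1-\kappa\Dt+K\Dt^2\big)\,\cW(z).
\]
Set $\Dt^*=\min\{1,(\kappa-\kappa')/K\}$. For $\Dt<\Dt^*$ the factor on the right is at most $1-\kappa'\Dt\le\rme^{-\kappa'\Dt}<1$. Hence $z^+\in S$, and the estimate can be iterated. With \eqref{eq:coercive}, we conclude that
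\[
f(x_n)+\|z_n\|^2\le K_0\,w\,\rme^{-\kappa'n\Dt}\qquad\text{for all }n\ge0.\qedhere
\]
\end{proof}

\end{document}
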